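# A flow formulation with gap $O((\log\log\log n)^2)$ for the planar TSP with neighborhoods of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the Traveling Salesman Problem with Neighborhoods (TSPN), in which a tour from a depot must touch given regions of the plane. We consider compact neighborhoods whose boundaries consist of at most $k$ algebraic pieces of bounded degree, such as disks, segments, ellipses and $k$-gons. Their sizes and overlaps are arbitrary. We prove that a flow-based linear program of polynomial size is within a factor $O(k(\log\log\log n)^2)$ of the optimal tour length, where $n$ is the number of locations. The proof is a randomized polynomial-time rounding procedure, so it also gives an approximation algorithm with this expected ratio. For fixed $k$, this improves the $O(\log n)$ ratio of Mata and Mitchell, which to our knowledge is the best published ratio even for arbitrary line segments. The same guarantee holds for the prize-collecting version.

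**Keywords:** Traveling Salesman Problem, Neighborhoods, Integrality Gap, Randomized Rounding

## 1 Introduction

The Traveling Salesman Problem (TSP) asks for a shortest closed route through given points. In the TSP with Neighborhoods (TSPN), introduced by Arkin and Hassin [1], the route only has to touch a region associated with each location. Disks give the Close-Enough TSP (CETSP), which models remote meter reading and data collection by drones. Road segments, land parcels and fields of view lead to other simple shapes.

Exact methods for these problems depend on good lower bounds. Araya, Angulo and Castro [2] compare three mixed-integer second-order cone (MISOCP) formulations of the CETSP. Their examples show that each continuous relaxation can have value zero on an instance with positive optimum, and their best procedures deteriorate as the disks overlap. This raises the question of whether a compact relaxation can remain strong under arbitrary overlap, for disks and for the other shapes that such formulations can describe.

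Approximation algorithms face the same obstacle. For general connected neighborhoods, Mata and Mitchell [3] obtained the ratio $O(\log n)$, and later work improved the running time [4, 5]. Constant ratios are known for connected neighborhoods of comparable diameters [6], for pairwise disjoint connected neighborhoods [7], and for arbitrary disks [8]. The problem is APX-hard already for segments of nearly equal length [5]. For arbitrary segments or triangles, we know of no published ratio better than $O(\log n)$.

We show that the flow relaxation of the group Steiner tree problem [9], written on a grid, has gap $O((\log\log\log n)^2)$ for all planar neighborhoods with a bounded number of algebraic boundary pieces of bounded degree. No convexity, fatness, connectivity or disjointness is assumed.

Several ingredients come from earlier work. Dumitrescu and Tóth [8] reduced the problem for disks to a weighted hitting set problem around an initial network, and we follow that plan. The histogram partition is due to Levcopoulos [10], and Mitchell [7] used histograms for the TSPN. Sampling followed by charged repairs comes from Varadarajan [11] and Chan et al. [12]. The main new ingredient is Lemma 3, a quadratic bound on the number of directions in which nearly straight arcs can repeatedly pass close to a terrain. Each application replaces a loss factor by roughly its square root, and iterating it produces the triple logarithm.

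Section 2 defines the problem, and Section 3 presents the formulation and the main theorem. Section 4 reduces the theorem to a hitting problem over terrains, which Section 5 solves. Section 6 concludes. Proofs not given in the text appear in the appendices.

## 2 Problem description

Fix an integer $d$. A *piece* is a compact connected semialgebraic subset of the plane, of dimension at most one, described by at most $d$ rational polynomials of degree at most $d$. Points, segments and conic arcs are examples.

An instance consists of a depot $o=(0,0)$, which is location 1, and nonempty compact neighborhoods $R_2,\dots,R_n$. The boundary of each $R_i$ is given as a union of at most $k$ pieces. We seek a shortest closed curve through $o$ that meets every $R_i$, and denote its length by $\mathrm{OPT}$. Neighborhoods containing $o$ can be discarded, so a tour visits $R_i$ exactly when it meets $\partial R_i$.

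Implied constants depend only on $d$. Logarithms are binary unless written $\ln$, and $\log\log\log n$ is read as 1 for $n\le16$. We use the standard facts that a semialgebraic set of bounded complexity splits into boundedly many smooth connected parts, and that first-order questions in a fixed number of real variables can be decided in polynomial time [13].

## 3 Flow-based formulation

Let $\Delta=\max_i\operatorname{dist}(o,R_i)$, and scale the instance so that $2n\le\Delta\le4n$. Then $2\Delta\le\mathrm{OPT}\le2n\Delta$. Let $G$ be the unit grid graph on $[-4n^2-1,4n^2+1]^2$, and let $S_i$ be the set of its nodes within distance 1 of $\partial R_i$. The *flow-based formulation* buys capacities $y$ that can carry one unit of flow from the depot to each $S_i$:

$$
\begin{aligned}
\min\ & \|y\|:=\sum_e y_e &&&&\text{(FBF)}\\
\text{s.t. }& \sum_{v\sim u}(g^i_{uv}-g^i_{vu})=\mathbf 1[u=o]-\beta^i_u, &&\forall i,\ \forall u,\\
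& g^i_{uv}+g^i_{vu}\le y_{uv}, &&\forall i,\ \forall uv,\\
& \beta^i_u=0, &&\forall i,\ \forall u\notin S_i,\\
& y,g,\beta\ge0.
\end{aligned}
$$

This linear program has size $O(n^5)$. Denote its optimal value by $V$.

**Proposition 1.** *$n\le V\le\mathrm{OPT}$.*

**Theorem 1.** *Consider an instance as in Section 2, and let $y$ support the flows of FBF for some subset of the neighborhoods. A randomized polynomial-time algorithm returns a tour from the depot that visits this subset and has expected length*
$$O\big(k(\log\log\log n)^2(\|y\|+n)\big).$$
*In particular, $V\le\mathrm{OPT}\le O(k(\log\log\log n)^2)\,V$.*

### 3.1 Relationship with the MISOCP formulations

For disks, $k=1$. By Proposition 1, requiring the objective to be at least $V$ is valid in each formulation of [2]. The resulting exact MISOCP has a root bound within a factor $O((\log\log\log n)^2)$ of the optimum, regardless of overlap. For disks alone this is a statement about the relaxation, since [8] already gives a constant approximation ratio.

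### 3.2 Prize-collecting tours

In the prize-collecting version, $R_i$ may be skipped at a penalty $\pi_i\ge0$, and we minimize length plus penalties.

**Corollary 1.** *For neighborhoods as in Section 2, the prize-collecting problem has a randomized polynomial-time algorithm with expected ratio $O(k(\log\log\log n)^2)$.*

*Proof.* We use threshold rounding [14]. Try the empty tour, and also every choice of the farthest visited neighborhood. For such a choice, pay the penalties of all farther neighborhoods and scale the rest as above. Require flow $1-u_i$ to $S_i$, with $0\le u_i\le1$, and add $\sum_i\pi_iu_i$ to the objective.

For the correct choice, the proof of Proposition 1 shows that this program, together with the penalties already paid, bounds the optimum from below. Moreover, $n$ is at most the optimum. Apply Theorem 1 to $2y$ and the neighborhoods with $u_i\le1/2$. The others have total penalty at most $2\sum_i\pi_iu_i$. □

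## 4 Decomposition into terrains

A *terrain* is an upper semicontinuous function $f$, constant between consecutive integers, on an open interval with integer endpoints and length $X=O(n^2)$. A *spike* is a vertical segment going up from a point $(x,f(x))$.

An *arc* $\sigma$ is the graph of a continuous semialgebraic function $\ell>f$ of bounded complexity over an interval $[a,b]$ in the domain. On $(a,b)$, we require that $|\ell'|\le3$ and that $\ell''$ is monotone and does not change sign. The *clearance* of $\sigma$ at $x$ is $\ell(x)-f(x)$.

A *cell* is a closed dyadic interval $J$ in the domain, with length $|J|\ge1$. Write $J^+$ for its right endpoint, and fix a maximizer $x_J$ of $f$ on $J$. Define

$$
\begin{aligned}
E(\sigma)&=\{J:\ x_J\in[a,b],\ \ell(x_J)-f(x_J)\le4|J|\},\\
A(\sigma)&=\{J\in E(\sigma):\ 10|J|\le b-J^+\le J^+-a\}.
\end{aligned}
$$

Thus $A(\sigma)$ records where the right half of $\sigma$ passes close to the terrain.

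A *terrain instance* consists of a terrain, finitely many arcs, and masses $\mu_J\ge0$ such that $\mu(A(\sigma))\ge1$ for every arc. Its *budget* is $U=X+\sum_J\mu_J|J|$.

**Proposition 2.** *Given $y$ as in Theorem 1, one can construct in randomized polynomial time a connected network containing $o$ and a family of terrain instances, placed in the plane by isometries, such that:*

*(a) the expected length of the network and the sum of the budgets are $O(k\|y\|+n)$;*

*(b) every point $(x,f(x))$ of every terrain lies on the network;*

*(c) each neighborhood in the subset meets the network or contains an arc of one of the instances.*

**Proposition 3.** *For a terrain instance, one can find in randomized polynomial time spikes that meet every arc and have expected total length $O((\log\log\log n)^2U)$.*

*Proof of Theorem 1.* Add the spikes of Proposition 3 to the network of Proposition 2. The result is connected and meets every required neighborhood, so traversing it twice gives the tour. The last statement follows from Proposition 1. □

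## 5 Rounding scheme for a terrain

Let $1/\epsilon$ be the smallest power of two that is at least $\max\{16,\log(2X)\}$, and set

$$\Lambda=\epsilon^{-4},\qquad \lambda=\log\Lambda,\qquad r=\lceil\log\lambda\rceil+2.$$

Then $\lambda=O(\log\log n)$ for large $n$, and $r=O(\log\log\log n)$. To *buy* a cell $J$ is to add the spike of length $300|J|$ at $x_J$.

For $J\in A(\sigma)$, let $s=b-J^+$. The *frame* of $J$ is the dyadic interval $I\supseteq J$ with $s/8<|I|\le s/4$, and its *tolerance* is $\theta(J)=|J|/|I|\le1/2$. Both depend on $\sigma$. The definitions give

$$\operatorname{dist}(a,I)\ge3|I|,\qquad 3|I|\le b-I^+<8|I|,\qquad \theta(J)\,(b-x_J)\le9|J|. \tag{1}$$

We first remove two special kinds of arcs. We then arrange the others in groups, each with a common set of cells and a single repair spike. The repair spikes have total length $\lambda^{O(1)}U$, so it suffices to miss each common set with probability $\lambda^{-O(1)}$.

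### 5.1 Two special kinds of arcs

**Proposition 4.** *Spikes of total length $O(X)$ meet every arc $\sigma$ for which some cell of $A(\sigma)$ has tolerance at most $1/\Lambda$.*

We remove these arcs, so all tolerances are powers of two in $(1/\Lambda,1/2]$. *Band* $j$ consists of the cells with $\Lambda^{4j}\le|J|<\Lambda^{4j+4}$. By (1), the frame of a cell of $A(\sigma)$ in band $j$ lies at distances in $[\Lambda^{4j},\Lambda^{4j+6}]$ from $b$.

**Proposition 5.** *For $0<\eta\le1$, spikes of expected total length $O(rU/\eta)$ meet every remaining arc $\sigma$ for which $A(\sigma)$ has mass at least $\eta$ in one band.*

### 5.2 Blocks and gates

**Proposition 6.** *There is $\eta=\Theta(1/r)$ such that each arc not covered by Propositions 4 and 5 has blocks $B_1,\dots,B_{r+1}$ with the following properties:*

*(a) each block consists of the cells of $A(\sigma)$ in some consecutive bands, and has mass at least $\eta$;*

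*(b) $|J'|<|J|/\Lambda^4$ whenever $J'$ belongs to a later block than $J$;*

*(c) $\ell'$ varies by at most $1/\Lambda$ on the smallest interval containing the frames of all these cells.*

We call the interval in (c) the *straight part* of $\sigma$. Choose any $J^*\in B_{r+1}$, and set $z_\sigma=x_{J^*}$. The *slope* of $\sigma$ is $m_\sigma=\ell'(z_\sigma)$.

Let $J\in B_i$, with $i\le r$, have frame $I$, and let $I'$ be a frame from a later block. By (1) and (b),

$$|I'|<\frac{|J|}{\Lambda^3},\qquad I'\cup\{z_\sigma\}\subseteq\big[I^++2|I|,\ I^++8|I|\big],\qquad \ell(z_\sigma)-f(z_\sigma)\le\frac{|J|}{\Lambda}. \tag{2}$$

We now select one cell $J_i\in B_i$ for each arc and each $i\le r$. Its frame and tolerance form the *gate* $(I_i,\theta_i)$, whose *weight* is $\theta_i|I_i|=|J_i|$. Let $W$ be the total weight of all distinct gates.

**Proposition 7.** *The cells $J_i$ can be chosen randomly so that $\mathbb E\,W=O(\lambda^3U)$ and every set $P_i(\sigma)=\{J\in B_i:\theta(J)\ge\theta_i\}$ has mass at least $\eta/2$.*

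### 5.3 Tubes

A *tube* with origin $x_0$, length $t$ and resolution $\varphi$ is a set of arcs such that:

- each arc has $\theta_i=\varphi$ for some $i$;
- each straight part contains $x_0$, with $x_0\le z_\sigma$ and $t\le b-x_0\le9t$;
- each arc has clearance at most $30\varphi t$ at $x_0$, and at most $\varphi t$ at $z_\sigma$;
- the slopes of the arcs lie in an interval of length $30\varphi$.

The *width* of the tube is $\varphi t$. Grouping arcs by one gate and by slope gives tubes of total width $O(\Lambda W)$. The next result, which is the core of the proof, replaces $\Lambda$ by $\log^2\Lambda$.

**Proposition 8.** *The remaining arcs can be partitioned into tubes of total width $O(\lambda^2W)$.*

**Proposition 9.** *A tube can be partitioned into groups, each with a set of cells of mass at least $\eta/4$ and a repair spike. Buying any cell of the set meets every arc of the group, and so does the repair spike. The repair spikes of the tube have total length $O(\varphi t)$.*

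*Proof of Proposition 3.* Propositions 4 and 5 cost $O(r^2U)$ in expectation. For the remaining arcs, construct the gates, tubes and groups. Then buy each cell independently with probability $\min\{1,K\mu_J\}$, where $K=20\eta^{-1}\ln\lambda=O(r^2)$.

The set of a group is missed with probability at most $e^{-K\eta/4}=\lambda^{-5}$, and in that case we add its repair spike. Every arc is now met, at expected cost
$$O(KU)+\lambda^{-5}\,O(\lambda^2\,\mathbb E\,W)=O(r^2U).$$
There are $O(X)$ cells, and every construction in the appendices takes polynomial time. □

## 6 Conclusions

For planar neighborhoods with a bounded number of algebraic boundary pieces of bounded degree, one compact linear program determines the optimal tour length within a factor $O((\log\log\log n)^2)$, whatever the sizes and overlaps. We prove no lower bound on this gap. The constants and the size of FBF are large, and we make no claim about computational performance. Natural next steps are to determine the exact order of the gap and to generate the grid and its cuts on demand within a branch-and-cut method.

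## Appendix A Proofs for Sections 3 and 4

*Proof of Proposition 1.* The target nodes of the farthest neighborhood are at distance at least $\Delta-1\ge n$ from $o$, so $V\ge n$.

An optimal tour stays within distance $4n^2$ of $o$. Choose a point of the tour on each $\partial R_i$ and move it to a nearest grid node, which lies in $S_i$. Joining these nodes in order gives a closed grid walk of length at most $\sqrt2\,\mathrm{OPT}+2n\le2\,\mathrm{OPT}$. Let $y_e$ be half the number of traversals of $e$. The two parts of the walk between $o$ and the node in $S_i$ each carry half a unit of flow. Thus $y$ is feasible and $\|y\|\le\mathrm{OPT}$. □

*Proof of Proposition 2.*

**Step 1: one curve per neighborhood.** Consider the given coordinate system and its rotation by $45^\circ$. Every direction has absolute slope in $(1/3,3)$ in one of them. We can therefore split each boundary into $O(k)$ points and curves, and assign each curve to a system, so that the following holds. With either axis of that system as abscissa, the curve is the graph of a function with $|\ell'|\le3$ whose second derivative is monotone and does not change sign.

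An $\Omega(1/k)$ share of the $i$th flow ends within distance 1 of one of these parts, which we call $\sigma_i$. After multiplying $y$ by $O(k)$, it supports a unit flow to the nodes within distance 1 of each $\sigma_i$. Put $Y=\|y\|+n$ for this scaled vector.

**Step 2: an initial tree.** Let $c_i$ be a target node of $\sigma_i$, and let $r_i=\lceil\operatorname{diam}\sigma_i\rceil+2$. All target nodes of $\sigma_i$ lie in the square $Q_i$ with center $c_i$ and half-side $r_i$. Process the squares by increasing $r_i$. Keep $i$ if the concentric doubled square $2Q_i$ avoids $o$ and all previously kept doubled squares.

The flow of a kept index uses capacity at least $r_i$ inside $2Q_i$, so the kept values $r_i$ sum to at most $\|y\|$. For each kept index, add one unit of capacity on $\partial Q_i$ and on a segment from $c_i$ to $\partial Q_i$, enlarging the grid if necessary. This costs $9r_i$. A cut separating $c_i$ from $o$ either splits the added subgraph or is crossed by the $i$th flow. It therefore has capacity at least one.

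If every cut separating two terminals has capacity at least one, then a minimum spanning tree of the terminals costs at most twice the total capacity [15]. Hence $o$ and the kept centers have a spanning tree $T_0$ of length at most $20\|y\|$. By the selection rule,
$$\operatorname{dist}(\sigma_i,T_0)=O(\operatorname{diam}\sigma_i+1)\qquad\text{for every } i. \tag{A1}$$

The remaining steps are performed once for each coordinate system, with the curves assigned to it. Points are assigned to either system.

**Step 3: histograms.** Take a grid square centered at $o$ whose interior contains a point of every $\sigma_i$ and every unit grid square meeting $T_0$. Its side can be chosen to be both $O(Y)$ and $O(n^2)$. Let $T_1$ consist of its boundary, a grid segment from $o$ to that boundary, and the boundaries of the unit squares meeting $T_0$. Then $T_1$ is connected and has length $O(Y)$, and its bounded faces are simply connected.

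We apply the partition of [10]. In a face, choose a unit boundary edge as *base*. From each interior point of the base, walk perpendicularly into the face until its boundary is first met. These open segments form a *histogram*.

The boundary of the histogram inside the face consists of grid segments perpendicular to the base, called *windows*. Each window is a crosscut, so it cuts off a simply connected pocket whose remaining boundary lies in $T_1$. Add the windows, and repeat in each pocket with its window as base.

Every walk ends on $T_1$, and each side of a unit edge is reached from at most one histogram. The bases thus have total length at most twice that of $T_1$. Call the resulting network $T$. After an isometry preserving the grid, each of its bounded faces has the form
$$\{(x,\zeta):\ 0<x<X,\ f(x)<\zeta<0\}, \tag{A2}$$
where $f$ is a terrain whose graph lies in $T$. The lengths $X$ sum to $O(Y)$.

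**Step 4: masses.** Connect $\sigma_i$ directly to $T$ if $\operatorname{dist}(\sigma_i,T)\le100$ or $\operatorname{diam}\sigma_i\le1$. By (A1), this costs $O(n)$. Each remaining curve lies in one face.

For an edge $e$ of $G$, let $p_e$ be its midpoint, $q_e$ a nearest point of $T$, and $\rho_e=\|p_e-q_e\|$. Consider only edges with $\rho_e\ge1$, and set
$$\omega_e=6y_e/\rho_e,\qquad Z(\sigma)=\{e:\operatorname{dist}(p_e,\sigma)\le\rho_e/3\}.$$

We claim that $\omega(Z(\sigma))\ge1$. Decompose the flow of $\sigma$ into simple paths. A path starts at $o\in T$ and ends within distance 1 of some $p\in\sigma$. Let $\rho=\operatorname{dist}(p,T)>100$. The last $\lfloor\rho/4\rfloor-1$ edges of the path have midpoints within $\rho/4$ of $p$. They satisfy $3\rho/4\le\rho_e\le5\rho/4$ and belong to $Z(\sigma)$. Their values $1/\rho_e$ sum to at least $(\rho/4-2)/(5\rho/4)>1/6$. Averaging over the paths proves the claim.

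For $e\in Z(\sigma)$, the point $p_e$ lies in the face of $\sigma$, and $q_e$ lies on its boundary. By (A1), also $\rho_e\le C_0\operatorname{diam}\sigma$ for a constant $C_0$.

**Step 5: mass near an endpoint.** Suppose that, for an endpoint $v$ of $\sigma$, the edges $e\in Z(\sigma)$ with $\|p_e-v\|\le1000\rho_e$ have mass at least $1/6$. We meet all such curves as follows.

For a half-open dyadic square $Q$ of side $h\ge1$, let $\omega_Q$ be the mass of the edges with $h\le\rho_e<2h$ and $\operatorname{dist}(p_e,Q)\le2000h$. Each edge contributes to $O(1)$ squares. Let $\alpha_Q$ be the sum of $\omega_{Q'}$ over the dyadic squares strictly containing $Q$. Draw $\xi$ uniformly from $[0,1/6)$, and select $Q$ if $(\alpha_Q,\alpha_Q+\omega_Q]$ meets $\xi+\frac16\mathbb Z$. This has probability at most $6\omega_Q$.

Subdivide each selected square into $O(1)$ squares of diameter less than $h/C_0$. Add their boundaries and a shortest connection to $T$, at cost $O(h)$. The expected total cost is $O(\sum_e\omega_e\rho_e)=O(Y)$.

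The squares containing $v$ with side at most $C_0\operatorname{diam}\sigma$ give consecutive intervals of total length at least $1/6$, so one is selected. The curve $\sigma$ is too large to fit inside one of its small squares, and hence meets the added lines.

**Step 6: terrain instances.** For every other curve, the edges of $Z(\sigma)$ with $p_e$ farther than $1000\rho_e$ from both endpoints have mass at least $2/3$. Take such an edge, and a point $p\in\sigma$ within $\rho_e/3$ of $p_e$. In the coordinates (A2), the abscissa of $p$ is more than $300\rho_e$ from $a$ and $b$, because $|\ell'|\le3$. Also $\|p-q_e\|\le4\rho_e/3$.

Thus $q_e=(x,\zeta)$ has $x\in(a,b)$, and either $\zeta\le f(x)$ or $\zeta=0$. In the second case, reflect vertically and use the base as a flat terrain. In both cases, the clearance at $x$ is at most $4\|p-q_e\|<6\rho_e$.

Associate with $e$ a dyadic interval $J\ni x$ with $6\rho_e\le|J|<12\rho_e$. The terrain and $J$ depend only on $e$. The interval $J$ is more than $10|J|$ from $a$ and $b$, and the clearance at $x_J$ is at most $6\rho_e+3|J|\le4|J|$. Hence $J\in A(\sigma)$, possibly after the reflection $x\mapsto-x$.

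Each face therefore gives four instances: two terrains, each in two orientations. Let $\mu_J$ be six times the total $\omega$-mass associated with $J$. Every remaining curve has $\mu(A(\sigma))\ge1$ in one of the four, and we assign it there. The budgets sum to $O(Y)+O(\sum_e\omega_e\rho_e)=O(Y)$. □

## Appendix B Proofs for Sections 5.1 and 5.2

*Proof of Proposition 4.* The construction is the classical approximation of a convex function by few tangents [16]. For every cell $H$ and every multiple $m_j=j\epsilon$ in $[-3,3]$, let $x_j$ maximize $f(x)-m_jx$ on $H$. These points are nonincreasing in $j$. For $m_j<3$, place at $x_j$ a spike of length $5\epsilon^2|H|+\epsilon(x_j-x_{j+1})$. This costs $O(\epsilon|H|)$ per cell, and $O(\epsilon X\log(2X))=O(X)$ in total.

The function $\Phi(m)=\max_{x\in H}(f(x)-mx)$ is convex and has subgradient $-x_{j+1}$ at $m_{j+1}$. For $m\in[m_j,m_{j+1}]$, it follows that
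$$\Phi(m)+mx_j\le f(x_j)+\epsilon(x_j-x_{j+1}).$$

Suppose $J\in A(\sigma)$ has frame $I$ and $|J|\le\epsilon^4|I|$. Take the cell $H\supseteq J$ of length $\epsilon^2|I|$. Since $|\ell''|$ is monotone with integral at most 6, (1) gives $|\ell''|\le2/|I|$ on $I$. On $H$, the function $\ell$ is therefore within $\epsilon^2|H|$ of its tangent at $x_J$.

Let this tangent have slope $m\in[m_j,m_{j+1}]$. The clearance at $x_J$ is at most $4\epsilon^2|H|$, so $\ell(x_j)\le\Phi(m)+mx_j+5\epsilon^2|H|$. The spike at $x_j$ thus meets $\sigma$. □

Two subsets $E,E'$ of an ordered set have an *alternation of length $c$* if some increasing sequence of $c$ elements belongs alternately to $E\setminus E'$ and $E'\setminus E$. Families without long alternations are studied in [17].

Order the cells by $x_J$. For two arcs, the axis splits into $O(1)$ points and intervals, on each of which one arc is absent or their vertical order is fixed. On each such part, one of the sets $E(\sigma)$ contains the other. These sets thus have no alternation of length $c$, for a constant $c$.

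**Lemma 1.** *Fix $c$. Consider at most $p$ ordered elements, where $p\ge16$, with masses $\mu_v$ and costs $\kappa_v$. A family of subsets without an alternation of length $c$ has at most $(p+1)^c$ members. If every member has mass at least one, we can find a hitting set of expected cost $O(\log\log p)\sum_v\mu_v\kappa_v$.*

*Proof.* No $c$ elements are shattered, since two members would then cut out their odd and even positions. Sauer's lemma [18] gives the first claim.

Let $\delta=4^{-c}$. Select all elements of mass at least $\delta$, and consider a member $E$ not yet hit. In a balanced binary tree of intervals of the order, always descend to the child containing more of the mass of $E$. Each step retains at least half of this mass, and the final mass is below $\delta$.

Let $Y_0$ be the root. For $i=1,\dots,c$, let $Y_i$ be the first interval on this path with at most half the $E$-mass of $Y_{i-1}$. It has at least a quarter of that mass, so all these intervals exist. The set $Y_{i-1}\setminus Y_i$ consists of at most two intervals; let $Z_i$ be the one with more $E$-mass. Then $E$ has mass at least $\delta$ in each of $Z_1,\dots,Z_c,Y_c$. Call this tuple the *signature* of $E$. Any element lies in the last interval of only $O(\log^c p)$ signatures.

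For members with the same signature, say that $E$ *dominates* $E'$ if $E\cap Z_i\subseteq E'$ for some $i$. Of any two, one dominates the other. Otherwise every $Z_i$ meets both differences, which gives an alternation of length $c$. Some member therefore dominates at least half of them, and repeating gives $O(\log p)$ members that dominate all. Consequently, there are $O(\log p)$ sets of mass at least $\delta$ such that every member with this signature contains one.

Select each element independently with probability $\min\{1,K\mu_v\}$. Call an element *exposed* if it lies in the interval $Y_c$ of a member that is still not hit. This has probability $O(\log^{c+1}p)\,e^{-K\delta}$, which is at most $1/\log p$ for a suitable $K=O(\log\log p)$.

The values $\mu_v/\delta$ on the exposed elements fractionally hit all remaining members. The greedy algorithm hits them at $O(\log p)$ times this fractional cost [19]. Its expected cost is thus $O(\sum_v\mu_v\kappa_v)$. □

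*Proof of Proposition 5.* For band $j$, let $w=\Lambda^{4j+6}$, and consider the intervals $[iw,(i+2)w]$ with $i\in\mathbb Z$. Each contains at most $4\Lambda^6$ cells of the band, and each cell belongs to $O(1)$ such subproblems. The cells of $A(\sigma)$ in band $j$ all lie in one subproblem. Apply Lemma 1 to each subproblem, with masses $\mu/\eta$, costs $|J|$, and the restrictions of the relevant sets $E(\sigma)$. Buy the selected cells. Since $\log\log(4\Lambda^6)=O(r)$, the result follows. □

**Lemma 2.** *For an arc, let $u(s)=s|\ell''(b-s)|$. The set $\mathcal S=\{s\in[1,b-a):u(s)>\Lambda^{-2}\}$ is covered by $O(1)$ intervals, each with endpoint ratio $\Lambda^{O(1)}$.*

*Proof.* A positive semialgebraic function $g(s)$ of bounded complexity satisfies a nonzero polynomial equation of bounded degree. At each $s>0$, the two largest terms of that equation have absolute values within a constant factor. If these terms have the same exponent in $g$, then $s$ lies in one of $O(1)$ intervals of bounded ratio. Otherwise, $g(s)$ is within a constant factor of one of $O(1)$ monomials $\gamma s^q$. The rational exponents $q$ come from a finite set depending only on $d$.

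Apply this to $u$. Apart from $O(1)$ intervals of bounded ratio, $\mathcal S$ is a union of $O(1)$ intervals on each of which $u$ is comparable to one monomial. Take one with endpoints $s_0,s_1$ and ratio at least 2.

Suppose $q\ne0$. Since $\int u(s)\,ds/s\le6$, the monomial is $O(1)$ on the interval. It is also $\Omega(\Lambda^{-2})$ there, so $s_1/s_0=\Lambda^{O(1)}$.

Suppose $q=0$. Then $g(s)=|\ell'(b-s)-\ell'(b-s_0)|/\gamma$ is comparable to $t=\ln(s/s_0)$. Apply the first paragraph to $g$. The range $1<t<\ln(s_1/s_0)$ is covered by $O(1)$ intervals of bounded length and $O(1)$ sets of the form $\{t\ge1:|\ln t-q't-\gamma'|\le O(1)\}$. Such a set has bounded measure if $q'\ne0$, and bounded endpoint ratio if $q'=0$. In every case, the integral of $dt/t$ over it is bounded. Hence $s_1/s_0=O(1)$. □

*Proof of Proposition 6.* Call band $j$ *curved* if $[\Lambda^{4j},\Lambda^{4j+6}]$ meets $\mathcal S$. By Lemma 2, at most a constant number $c_1$ of bands are curved. Set $\eta=1/(6(c_1+1)(r+1))$.

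Every band has $A(\sigma)$-mass below $\eta$. Some run of consecutive bands that are not curved therefore has mass at least $1/(2(c_1+1))=3\eta(r+1)$. Scan this run from large cells to small cells. Close a block as soon as its mass reaches $\eta$, and then skip one band. Each block and skipped band together use less than $3\eta$, so we obtain $r+1$ blocks satisfying (a) and (b).

The distance ranges of consecutive bands overlap. Thus $u\le\Lambda^{-2}$ throughout the straight part, where $\ell'$ varies by at most $\Lambda^{-2}\ln X\le1/\Lambda$. □

*Proof of Proposition 7.* For each block, take a weighted median of its tolerances. Its *lower half* consists of the cells with tolerance at most this median, and has mass at least $\eta/2$. Any choice of $J_i$ in the lower half gives $\mu(P_i(\sigma))\ge\eta/2$.

We count the distinct lower halves in which a given cell $J$ has minimum length. By (1), every cell $J'$ of such a set is within distance $9\Lambda|J'|$ of $J$. There are $O(\Lambda\log(2X))$ such candidates. The set is determined by the following data:

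- the restriction of $E(\sigma)$ to the candidates;
- the positions of $b$ and $a+b$ among the thresholds that define membership in $A(\sigma)$ and the frames of the candidates;
- a range of bands and a median tolerance.

Each item has $\Lambda^{O(1)}$ possibilities, the first by Lemma 1. There are thus at most $\Lambda^{c_2}$ such sets, for a constant $c_2$.

Mark each cell independently with probability $\min\{1,\,2(c_2+1)\eta^{-1}\mu_J\ln\Lambda\}$. A lower half is missed with probability at most $\Lambda^{-c_2-1}$. For each missed set, mark one of its shortest cells. The expected total length of marked cells is at most
$$O(\lambda U/\eta)+\Lambda^{-1}\sum_J|J|=O(\lambda^2U).$$
Choose every $J_i$ among the marked cells of its lower half. A marked cell gives at most $\lambda$ gates, each of weight $|J|$. Hence $\mathbb E\,W=O(\lambda^3U)$. □

## Appendix C Total width and repair of the tubes

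Call an arc *ascending* if $\theta_1<\dots<\theta_r$. We use one observation repeatedly.

(∗) *If two arcs are defined on an interval, and each has clearance at most $h$ somewhere in it, then their heights differ by at most $h$ somewhere in it.*

Indeed, both arcs lie above $f$. Their difference is therefore at most $h$ at one point and at least $-h$ at another, and it is continuous.

For a frame $I$, define its *valley* and *extended valley* by
$$\Gamma(I)=[I^++|I|,\ I^++2|I|],\qquad \Gamma^*(I)=[I^+,\ I^++8|I|].$$
Valleys are dyadic intervals.

### C.1 Arcs that are not ascending

For each such arc, choose $i<r$ with $\theta_{i+1}\le\theta_i$. Fix a gate $(I,\theta)$, and consider the arcs with $(I_i,\theta_i)=(I,\theta)$. By (1) and (2), their valleys $\Gamma(I_{i+1})$ lie in $\Gamma^*(I)$. The maximal ones have disjoint interiors and total length at most $8|I|$.

For each maximal valley $\Gamma(I')$, choose an arc $\sigma$ that defines it. Assign every arc $\tilde\sigma$ to the maximal valley containing its own valley $\Gamma(\tilde I')$. Either $\tilde I'=I'$, or $\tilde I'$ lies between $I'^+$ and the right end of $\Gamma(I')$. By (2), both straight parts contain $I$, $I'$ and $\tilde I'$.

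Put $D=\tilde\ell-\ell$. By (∗), $|D|\le4\theta|I|$ somewhere in $I$, and $|D|\le4\theta|I'|$ somewhere in the convex hull of $I'\cup\tilde I'$. These points are at least $2|I|$ apart, so $|D'|\le4\theta$ somewhere between them. Each derivative varies by at most $1/\Lambda<\theta$. Hence $|m_{\tilde\sigma}-m_\sigma|\le6\theta$, and $|D'|\le6\theta$ on the common straight part.

The hull has length at most $3|I'|$, so $|D|\le22\theta|I'|$ on it. Let $x_0=x_J$, where $J\subseteq I'$ is the selected cell of $\sigma$. The clearance of $\tilde\sigma$ at $x_0$ is at most $26\theta|I'|$, and (1) gives $|I'|\le\tilde b-x_0\le9|I'|$. The conditions at $z_{\tilde\sigma}$ follow from (2).

The assigned arcs thus form a tube of length $|I'|$ and resolution $\theta$. The tubes of this gate have total width at most $8\theta|I|$, and those of all gates have total width at most $8W$.

### C.2 Ascending arcs

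For each $i\le r$, partition the ascending arcs by the triple $(I_i,\theta_i,\lfloor m_\sigma/\theta_i\rfloor)$. Within one class, derivatives differ by at most $3\theta_i$. By (∗), heights differ by at most $7\theta_i|I_i|$ on $I_i$. Together with (1) and (2), this shows that the class is a tube of length $|I_i|$ and resolution $\theta_i$, whose origin is the point $x_{J_i}$ of any member.

Let $w_i$ be the total width of these *stage-$i$ tubes*. Slopes lie in $[-3,3]$, so $w_1\le7\Lambda W$.

**Lemma 3.** *Let $i<r$, and let $\nu(I',\varphi)$ be the number of stage-$(i+1)$ tubes with gate $(I',\varphi)$. Then*
$$\sum_{(I',\varphi)}\nu(I',\varphi)^2\,\varphi|I'|=O(W+\lambda^2w_i).$$

*Proof.* Gates with $\nu<2^{12}$ contribute $O(W)$. Classify the others by $\varphi$, by the power of two $N$ with $N\le\nu<2N$, and by the residue of $\log|I'|$ modulo 5. There are $O(\lambda^2)$ classes. We show that each contributes $O(w_i)$. Note that $N\varphi\le7$.

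For each gate in the class, order its tubes by slope. Choose a *lower arc* from each of the first $N/2$ tubes, and one *upper arc* from the last tube. The slope of the upper arc exceeds that of every lower arc by at least $(N/2-1)\varphi$.

Fix a stage-$i$ tube $\tau$, with gate $(I,\theta)$, that contains a lower arc. Let $\mathcal G_\tau$ be the set of frames $I'$ in the class having a lower arc in $\tau$. Since $\theta<\varphi$ are powers of two, all arcs of $\tau$ have the same value of $\lfloor m_\sigma/\varphi\rfloor$. Each frame thus has at most one lower arc in $\tau$. We claim that
$$\sum_{I'\in\mathcal G_\tau}|I'|=O\!\left(\frac{\theta|I|}{N\varphi}\right). \tag{C1}$$
Summing (C1) over $\tau$ gives $(N/2)\sum_{I'}|I'|=O(w_i/(N\varphi))$, which is the required bound.

**A monotone function.** Let $m_0=\theta(\lfloor m_\sigma/\theta\rfloor-1)$, which is the same for all $\sigma\in\tau$. For $x\ge\min I$, define
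$$F(x)=f(x)-m_0x,\qquad M(x)=\max_{\min I\le x'\le x}F(x'),$$
with the maximum restricted to the domain of $f$. For any arc, write $L(x)=\ell(x)-m_0x$. If the arc belongs to $\tau$, then $0\le L'\le3\theta$ on its straight part. Since $F<L$, we have $M\le L$ there.

Take $I'\in\mathcal G_\tau$, and let $L$ belong to its lower arc in $\tau$. There is $x_1\in I'$ with $L(x_1)\le F(x_1)+4\varphi|I'|$. It follows that
$$F(x_1)\le M(I'^+)\le F(x_1)+7\varphi|I'|,\qquad M(I'^++2|I'|)\le F(x_1)+13\varphi|I'|.$$
In particular,
$$M\text{ increases by at most }13\varphi|I'|\text{ over }\Gamma(I'). \tag{C2}$$

Now let $\tilde L$ and $\tilde z$ belong to the upper arc of $I'$. We have $\tilde L(x_1)>F(x_1)$, and $\tilde L'\ge(N/2-1)\varphi$ on its straight part. By (2), $\tilde z$ lies in $\Gamma^*(I')$, at least $2|I'|$ to the right of $x_1$, and the clearance there is at most $\varphi|I'|$. Hence $F(\tilde z)\ge F(x_1)+(N-3)\varphi|I'|$, and
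$$M\text{ increases by at least }\tfrac12N\varphi|I'|\text{ over }\Gamma^*(I'). \tag{C3}$$

The lower arc also has clearance at most $4\theta|I|$ somewhere in $I$, at distance at most $9|I|$ from $I'^+$. Thus $M(I'^+)\le M(I^+)+31\theta|I|$. By (2), $N\varphi|I'|\le7|I'|\le\theta|I|$. We may therefore truncate $M$ from above at $M(I^+)+32\theta|I|$ without affecting (C2) or (C3). Its total increase to the right of $I$ is then at most $32\theta|I|$.

**Packing the valleys.** Every finite family of intervals has a disjoint subfamily covering at least half of its union. By (C3), the extended valleys of $\mathcal G_\tau$ contained in any interval $H$ therefore satisfy
$$\Big|\bigcup\Gamma^*(I')\Big|\le\frac{32}{N\varphi}\,(\text{increase of }M\text{ over }H). \tag{C4}$$

Fix $I'\in\mathcal G_\tau$. Any shorter frame in $\mathcal G_\tau$ has length at most $|I'|/32$. If its valley meets the middle third of $\Gamma(I')$, then its extended valley lies inside $\Gamma(I')$. By (C2) and (C4), these valleys cover length at most $416|I'|/N\le|I'|/6$.

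Removing all shorter valleys from the middle third of $\Gamma(I')$ thus leaves length at least $|I'|/6$. These remaining sets are pairwise disjoint. Applying (C4) to the whole region to the right of $I$ gives
$$\frac16\sum_{I'\in\mathcal G_\tau}|I'|\le\frac{32}{N\varphi}\cdot32\,\theta|I|,$$
which is (C1). □

*Proof of Proposition 8.* By the Cauchy–Schwarz inequality and Lemma 3,
$$w_{i+1}^2=\Big(\sum\nu\,\varphi|I'|\Big)^2\le W\cdot O(W+\lambda^2w_i).$$
The numbers $a_i=\max\{1,w_i/W\}$ therefore satisfy $a_{i+1}\le C\lambda\sqrt{a_i}$ for a constant $C\ge1$. Since $a_1\le7\Lambda\le2^{2\lambda}$ and $2^{r-1}\ge2\lambda$,
$$a_r\le(C\lambda)^2\,a_1^{2^{1-r}}\le2(C\lambda)^2.$$
Use the stage-$r$ tubes for the ascending arcs, and the tubes of Section C.1 for the others. □

### C.3 Common cells and repair spikes

*Proof of Proposition 9.* Each arc of the tube has a set $P_i(\sigma)$ of mass at least $\eta/2$ whose tolerances are at least $\varphi$. Split this set according to whether $x_J\le x_0$, and let $P(\sigma)$ be the heavier part. It has mass at least $\eta/4$. By (1),
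$$\varphi\,(b-x_J)\le9|J|\qquad\text{for }J\in P(\sigma). \tag{C5}$$
The derivatives of any two arcs of the tube differ by at most $32\varphi$ on their common straight part.

**Sets to the left of $x_0$.** These arcs form one group. Choose the arc $\sigma$ for which $\min_{J\in P(\sigma)}x_J$ is largest. Every other arc $\tilde\sigma$ of the group has a straight part containing $[x_J,x_0]$ for all $J\in P(\sigma)$. By (C5),
$$|\tilde\ell(x_J)-\ell(x_J)|\le30\varphi t+32\varphi(x_0-x_J)\le32\varphi(b-x_J)\le288|J|.$$
Its clearance at $x_J$ is below $300|J|$, so $P(\sigma)$ is the required set. The repair spike has length $30\varphi t$ and is placed at $x_0$.

**Sets to the right of $x_0$.** Put $h_\sigma=\min\{\varphi t,\ \min_{J\in P(\sigma)}|J|\}$. The clearance at $z_\sigma$ is at most $h_\sigma$, by (2) and the definition of a tube.

Repeatedly choose as *leader* the ungrouped arc $\sigma$ with the smallest $z_\sigma$. Its group consists of all ungrouped arcs with $\tilde\ell(z_\sigma)\le\ell(z_\sigma)+h_\sigma$. These arcs have straight parts containing $[x_0,z_\sigma]$, and a repair spike of length $2h_\sigma$ at $z_\sigma$ meets them all. Since they lie above the terrain, $|\tilde\ell(z_\sigma)-\ell(z_\sigma)|\le h_\sigma$. For $J\in P(\sigma)$, (C5) gives
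$$|\tilde\ell(x_J)-\ell(x_J)|\le h_\sigma+32\varphi(z_\sigma-x_J)\le289|J|.$$
Buying $J$ therefore meets the whole group.

It remains to sum $h_\sigma$ over the leaders. Let $m_0$ be the smallest slope in the tube minus $\varphi$, and put $L_\sigma(x)=\ell(x)-m_0x$. Then $0\le L_\sigma'\le32\varphi$ on the straight part. If $\tilde\sigma$ is the leader after $\sigma$, then
$$L_{\tilde\sigma}(z_{\tilde\sigma})\ge L_{\tilde\sigma}(z_\sigma)>L_\sigma(z_\sigma)+h_\sigma.$$
Every value $L_\sigma(z_\sigma)$ exceeds $f(x_0)-m_0x_0$ by an amount between 0 and $30\varphi t+32\varphi\cdot9t=318\varphi t$. The last leader has $h_\sigma\le\varphi t$, so $\sum h_\sigma\le319\varphi t$. The repair spikes thus have total length $O(\varphi t)$. □
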